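# Capacity-Achieving Stabilization of Dominant Nonlinear Plants over the Continuous-Time Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a feedback loop is closed over a white Gaussian channel, Duncan's theorem splits the capacity into a total information rate and a divergence rate. For a linear plant without imaginary poles, mirroring the unstable poles removes the divergence. We construct the nonlinear counterpart of this controller. The plant has $n$ states, a constant input matrix and bounded derivatives. It is assumed to be controllable, to contract a quadratic cone of rank $k$, and to be a saddle at infinity for the same cone. From one linear partial differential equation we obtain a mean-square stabilizing state feedback with $k(n-k)$ internal states, under which the steady-state error signal is exactly a Brownian motion. The capacity, the information rate and the sum of the $k$ leading open-loop Lyapunov exponents then coincide. In any stationary loop, capacity exceeds that sum by half the mean-square distance from this feedback. Under a generic Lie-bracket condition, no smooth controller with fewer states closes the gap. Without cone contraction and controllability, capacity is still attained by a causal law with unrestricted memory.

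## 1 Introduction

An unstable plant imposes a cost on every controller. Bode (1945) and Freudenberg and Looze (1985) expressed this cost as an integral of the logarithmic sensitivity. It was later recognized as an information rate that the feedback channel must carry (Elia, 2004; Martins and Dahleh, 2008). For linear time-invariant (LTI) plants, the limit is attained. The feedback that mirrors the unstable poles has an all-pass sensitivity and spends the least power (Braslavsky et al., 2007). As Elia observed, it also acts as the capacity-achieving code of Schalkwijk and Kailath (1966).

Wan, Li and Hovakimyan (2022) gave a continuous-time formulation that does not need linearity. Using Duncan's theorem, they decomposed the capacity $\mathcal C$ at the power used by the loop as
$$\mathcal C=\bar I+\bar D. \tag{1}$$
Here $\bar I$ is the total information rate, and $\bar D$ is the divergence rate of the error signal from the channel noise. They evaluated $\bar I$ for linear plants and noted that reaching capacity requires $\bar D=0$. For nonlinear plants they expressed $\bar I$ through the Stratonovich–Kushner equation. This leaves open whether any stabilizing controller has $\bar D=0$.

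Nonlinear results have mostly taken the form of entropy relations and lower bounds (Zang and Iglesias, 2003; Yu and Mehta, 2010; Yüksel, 2015; Garcia et al., 2019). Kawan (2020) bounds the data rate near a hyperbolic set and proves tightness in two extreme cases. Atay et al. (2026) study rate–cost trade-offs through directed information. Leighton et al. (2026) attain an information bound by time reversal when the uncontrolled dynamics do not depend on the state.

Two cases of $\bar D=0$ are understood. A stable plant needs no control. A plant that is unstable in every direction is stable in reversed time, so the reversed diffusion supplies the feedback (Anderson, 1982) and the entropy formula of Baxendale (1989) gives the rate. A similar mechanism underlies posterior matching (Shayevitz and Feder, 2011). A saddle, however, is stable in neither time direction. Its stationary response depends on both the past and the future of the input, as in stable inversion (Devasia et al., 1996), and its stable and unstable parts generally cannot be decoupled. To our knowledge, no capacity-achieving controller was known for such plants.

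Our contributions concern smooth plants with bounded derivatives and a constant input matrix. Items (C1)–(C3) assume the saddle, dominance and controllability conditions (A2)–(A4) of Section 2.2. These allow strong nonlinearity and several equilibria.

(C1) We construct a state feedback of order $k(n-k)$ that is mean-square stabilizing from every initial state and has $\bar D=0$. It attains $\mathcal C=\bar I=\Lambda_k$, the sum of the $k$ leading open-loop Lyapunov exponents (Theorem 3.4).

(C2) For every stationary loop we prove $\bar I\ge\Lambda_k$ and an exact formula for $\mathcal C-\Lambda_k$. The formula shows that the control signal of (C1) is the only one with $\mathcal C=\Lambda_k$ (Theorem 3.3).

(C3) Under a generic bracket condition, every smooth controller with $\mathcal C=\Lambda_k$ has at least $k(n-k)$ states (Theorem 3.6). The corresponding LTI controller has none.

(C4) Under the saddle condition alone, every stationary error law with finite divergence rate, including Wiener measure, is produced by a causal feedback with unrestricted memory (Theorem 4.1).

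The construction is a Doob transform in which a differential form, evaluated on a moving tangent plane, replaces the usual harmonic function. The averaged action of a stochastic flow on forms is classical (Elworthy et al., 1999), and Tănase-Nicola and Kurchan (2004) related $k$-forms to saddles of index $k$. The cone condition is that of Forni and Sepulchre (2019). Deterministic nonlinear inner factors, which preserve energy rather than Wiener measure, were studied by Ball and van der Schaft (1996).

Section 2 formulates the problem. Section 3 proves (C1)–(C3), Section 4 proves (C4), and Section 5 concludes. The appendices contain examples and the proofs of three lemmas.

*Notations:* Logarithms are natural, $\mu_w$ is Wiener measure, and $e_0^t$ is the path of $e$ on $[0,t]$. The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and operator norms. The constant $C$ may change from line to line but never depends on time.

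## 2 Preliminaries and Problem Formulation

### 2.1 Continuous-Time Control Channel

The plant and the channel are
$$dx_t=f(x_t)\,dt+B\,de_t,\qquad de_t=u_t\,dt+dw_t. \tag{2}$$
Here $x_t\in\mathbb R^n$, $u$ is the control, $w$ is a standard Brownian motion, and $e$ is the error signal. The columns of $B$ are $b_j$. Throughout we assume:

(A1) $f$ is smooth, and its derivatives of every positive order are bounded. We put $L=\sup\|Df\|$.

For each continuous input $e$, the plant defines diffeomorphisms $\varphi_t:x_0\mapsto x_t$. Their Jacobians $\Phi_t$ solve $\dot\Phi_t=Df(x_t)\Phi_t$.

**Definition 2.1 (Steady Loop).** A *steady loop* is a solution $(x,e,w)$ of (2) on the whole time axis, together with a random message $m$, such that:

1. The law of $(x_{t+\cdot},\,e_{t+\cdot}-e_t,\,w_{t+\cdot}-w_t)$ does not depend on $t$, and $e_0=w_0=0$.
2. The message determines the three processes up to time $0$. For $t\ge0$, $u$ is progressively measurable and $w$ is Brownian in the filtration $\sigma(m,e_0^t)$.
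3. $\mathbb E|x_0|^2<\infty$ and $\mathcal C:=\frac12\mathbb E\int_0^1|u_t|^2dt<\infty$.

The message may include the initial state and any private randomness of the controller. The number $\mathcal C$ is the feedback capacity of the channel at the power used by the loop.

Let $\hat u_t=\mathbb E[u_t\mid e_0^t]$, and let $D_t$ be the divergence of the law of $e_0^t$ from $\mu_w$. Duncan's theorem with feedback (Duncan, 1970; Kadota et al., 1971; Wan et al., 2022, Lemmas 2.6 and 2.7) states that
$$I(m;e_0^t)=\tfrac12\mathbb E\int_0^t|u_s-\hat u_s|^2ds,\qquad D_t=\tfrac12\mathbb E\int_0^t|\hat u_s|^2ds .$$
Since $\mu_w$ has independent increments, $D_t$ is superadditive. Hence $\bar D=\lim D_t/t=\sup D_t/t$ and $\bar I=\lim I(m;e_0^t)/t$ exist and satisfy (1). We call the loop *lossless* if $\bar D=0$. This holds exactly when $e$ is a Brownian motion in its own filtration.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the Lyapunov exponents of $\Phi_t$, and put
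$$\Lambda_k=\mathbb E\sum_{i\le k}\lambda_i,\qquad \Lambda^+=\mathbb E\sum_i\max(\lambda_i,0).$$
These are open-loop exponents, because $e$ is held fixed in the linearization. They are evaluated along the trajectories of the loop, so they may depend on the controller.

### 2.2 Nonlinear Plant Model

Fix $1\le k\le n$ and write $x=(x^u,x^s)\in\mathbb R^k\times\mathbb R^{n-k}$. Let $Q=\operatorname{diag}(I_k,-I_{n-k})$ and $q(v)=v^\top Qv$. The following conditions need only hold in some linear coordinates, with constants $\epsilon,c>0$.

(A2) *Saddle at infinity:* $x^\top Qf(x)\ge\epsilon|x|^2-c$ for all $x$.

(A3) *Dominance:* for some bounded real function $\kappa$ and all $x$,
$$Df(x)^\top Q+Q\,Df(x)+2\kappa(x)Q\succeq2\epsilon I .$$

(A4) *Controllability:* in the Lie algebra $\mathfrak g$ generated by $f$ and the $b_j$, the ideal generated by the $b_j$ has rank $n$ everywhere. The set reachable from each state is dense.

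The plant is called *hyperbolic* if (A3) holds with $\kappa\equiv0$. This implies (A2) with a smaller $\epsilon$.

**Remark 2.2.** A controllable LTI plant with $k$ unstable poles and no imaginary poles is hyperbolic and satisfies (A1)–(A4). The rank condition in (A4) is Hörmander's parabolic condition. All of (A4) holds when $f(x)=Ax+B\phi(x)$ with $(A,B)$ controllable. Appendix A gives a single-input example with several equilibria.

### 2.3 Slopes, Leaves and Forms

For a matrix $Z$, let $Z^{(k)}$ be its matrix of $k\times k$ minors in lexicographic order. For a square matrix $A$, let $A^{[k]}$ be the derivative of $\exp(tA)^{(k)}$ at $t=0$. The $k$-plane $\{(a,Ma)\}$ of *slope* $M\in\mathbb R^{(n-k)\times k}$ is represented by the column
$$V_M=\begin{bmatrix}I_k\\ M\end{bmatrix}^{(k)} .$$
Its first entry is $1$. Up to sign, its other entries are the minors of $M$ of all sizes, which are linearly independent polynomials. Thus the $V_M$ with $M$ in the ball $\mathcal B_\theta=\{\|M\|\le\theta\}$ span the whole space for every $\theta>0$. If $k=n$, then $M$ is absent and $V_M=1$.

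A row vector $\alpha$ is *positive* if $\alpha V_M\ge0$ on $\mathcal B_1$. The function $M\mapsto\alpha V_M$ is affine in each entry of $M$, and hence harmonic. Harnack's inequality and the spanning property give, for $0<\theta<1$,
$$|\alpha|\le C_\theta\,\alpha V_M\qquad\text{for all positive }\alpha\text{ and all }M\in\mathcal B_\theta. \tag{3}$$

Write $A_{ij}$ for the blocks of $Df(x_t)$. The linearized flow moves slopes by the Riccati equation
$$\dot M=A_{21}+A_{22}M-MA_{11}-MA_{12}M, \tag{4}$$
and
$$\Phi_t^{(k)}V_{M_0}=J_tV_{M_t},\qquad J_t=\exp\int_0^t\operatorname{tr}(A_{11}+A_{12}M_s)\,ds .$$

A *leaf* is the graph $\Gamma=\{(a,G(a)):a\in\mathbb R^k\}$ of a $C^1$ map with $\|DG\|\le1$. It is *flat* if $G$ is constant.

**Lemma 2.3.** *Under (A3) there is $\theta\in(0,1)$ such that, with $\mathcal M=\mathcal B_\theta$, the following hold for every input.*

*(a) Equation (4) leaves $\mathcal B_1$ and $\mathcal M$ forward invariant. If $M_0\in\mathcal M$, then $C^{-1}J_t\le\|\Phi_t^{(k)}\|\le CJ_t$.*

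*(b) Along a two-sided trajectory $x$, equation (4) has exactly one two-sided solution in $\mathcal B_1$. It lies in $\mathcal M$ and is a measurable function of the past of $x$.*

*(c) The image $\Gamma_t=\varphi_t\Gamma$ of a leaf is a leaf, the graph of a map $G_t$. The induced map $x_0^u\mapsto x_t^u$ is a diffeomorphism of $\mathbb R^k$ with Jacobian determinant $J_t$, where $M_0=DG(x_0^u)$.*

The next estimate is pathwise, so it applies to solutions that anticipate the input. Let $z$ solve $dz=-z\,dt+B\,de$ with $z_0=0$.

**Lemma 2.4.** *Assume (A2). Let $x$ solve the plant equation on $[0,T]$, where $T\ge1$, and suppose $|x_0^s|\le|x_0^u|+\beta$ with $\beta\ge0$. Then, for $0\le\tau\le T$,*
$$|x_\tau|^2\le C\Big(1+\beta^2+|x_T^u|^2+|z_T|^2+|z_\tau|^2+\int_0^T\exp\big(-\tfrac\epsilon2|t-\tau|\big)|z_t|^2dt\Big),$$
*where $C$ depends only on $\epsilon$, $c$ and bounds for $L$ and $|f(0)|$.*

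Let $\mathbb E_0$ denote open-loop expectation, under which $e$ itself is Brownian. Then $\sup_t\mathbb E_0|z_t|^2<\infty$. Under (A2) and (A3), every leaf satisfies
$$\sup_{t\ge0}\mathbb E_0|G_t(0)|^2\le C(1+|G(0)|^2). \tag{5}$$
For $t\ge1$, apply Lemma 2.4 to the trajectory from $\Gamma$ that ends at $(0,G_t(0))$. For $t\le1$, use $|G_t(0)|\le2|\varphi_t(0,G(0))|$ and Gronwall's inequality.

A *form* is a row-valued function $\alpha(x)$ with $\binom nk$ entries, that is, a differential $k$-form in coordinates. It is positive if all its values are. Its restriction $\alpha|_\Gamma$ to a leaf is the measure $\alpha(a,G(a))V_{DG(a)}\,da$. Its pull-back is $(\varphi_t^*\alpha)(x_0)=\alpha(x_t)\Phi_t^{(k)}$. By Lemma 2.3, pull-backs preserve positivity, and
$$\int_\Gamma\varphi_t^*\alpha=\int_{\Gamma_t}\alpha. \tag{6}$$

The Lie derivative along a vector field $X$ is $\mathsf L_X\alpha=X\cdot\nabla\alpha+\alpha\,DX^{[k]}$. Put
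$$\mathcal L=\mathsf L_f+\tfrac12\sum_j\mathsf L_{b_j}^2,\qquad T_t\alpha=\mathbb E_0\,\varphi_t^*\alpha .$$
If $\alpha$ and all its derivatives are bounded, then $T_t\alpha$ is continuous for $t\ge0$ and solves Kolmogorov's backward equation $\partial_tT_t\alpha=\mathcal LT_t\alpha$.

**Lemma 2.5.** *Assume the rank condition in (A4). Let $O\subset\mathbb R\times\mathbb R^n$ be open and $K\subset O$ compact. Every integrable distributional solution of $\partial_t\alpha=\mathcal L\alpha$ on $O$ is smooth, and $\|\alpha\|_{C^r(K)}\le C\|\alpha\|_{L^1(O)}$ for each $r$. The constant is unchanged by time translations of $(K,O)$.*

For a positive form, (3) bounds the local $L^1$ norm by an integral of its masses on flat leaves. We always use Lemma 2.5 in this way.

## 3 Attaining the Fundamental Limitation of Control

Assumptions (A1)–(A4) are in force throughout this section.

### 3.1 Inner Forms

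The following object takes the place of the Blaschke product of the unstable poles.

**Definition 3.1 (Inner Form).** An *inner form* is a smooth positive form $\omega$ such that, for some $C$ and every leaf $\Gamma$,
$$\mathcal L\omega=0,\qquad\int_\Gamma\omega=1,\qquad\int_\Gamma|x|^2\omega\le C(1+|G(0)|^2). \tag{7}$$

Given such a form, put
$$\rho(x,M)=\omega(x)V_M,\qquad R_t=(\varphi_t^*\omega)(x_0)V_{M_0}=\rho(x_t,M_t)J_t .$$
Since $\mathcal L\omega=0$, Itô's formula gives, in open or closed loop,
$$dR_t=J_t\,\nabla_x\rho(x_t,M_t)^\top B\,de_t. \tag{8}$$

**Proposition 3.2.** *An inner form exists. For every inner form, $\rho>0$ on $\mathbb R^n\times\mathcal M$, and $R_t$ is an open-loop martingale from every $(x_0,M_0)\in\mathbb R^n\times\mathcal M$.*

**Proof.** *Existence.* Let $\gamma$ be the standard Gaussian density on $\mathbb R^k$. Put $\alpha^0(x)=\gamma(x^u)(1,0,\dots,0)$ and $\alpha^t=T_t\alpha^0$. These forms are positive.

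By Lemma 2.3(c), $\alpha^t|_\Gamma$ is the law of the unique point $x_0\in\Gamma$ with $x_t^u=\eta$, where $\eta\sim\gamma$ is independent of the Brownian input. It therefore has mass one. For $t\ge1$, Lemma 2.4 with $\tau=0$ and $\beta=|G(0)|$ bounds its second moment by $C(1+|G(0)|^2)$.

By Lemma 2.5, the forms $\alpha^t$ with $t\ge1$ are bounded in every $C^r$ norm on compact sets. So are the averages
$$\omega^T=\frac1T\int_1^{T+1}\alpha^t\,dt,\qquad\text{which satisfy}\qquad\mathcal L\omega^T=\frac{\alpha^{T+1}-\alpha^1}{T}.$$
A subsequence with $T\to\infty$ converges locally, with all derivatives, to a positive form $\omega$ with $\mathcal L\omega=0$. On each leaf, the moment bound prevents loss of mass and passes to the limit by Fatou's lemma. This proves (7).

*Strict positivity.* By (8), $R_t$ is a nonnegative open-loop local martingale for every $M_0\in\mathcal B_1$. Suppose $R_0=0$ with $M_0\in\mathcal M$. Then $R_t\equiv0$, and (3) gives $\omega(x_t)\equiv0$ almost surely. The state depends continuously on $e$, Wiener measure has full support, and reachable sets are dense. Hence $\omega\equiv0$, contradicting (7).

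*Martingale property.* Take smooth compactly supported functions $0\le\chi_i\uparrow1$. The form $\omega-T_t(\chi_i\omega)$ solves the backward equation. It is positive because $R_t$ is a supermartingale. By (6), its mass on a leaf is
$$1-\mathbb E_0\int_{\Gamma_t}\chi_i\omega,$$
which decreases to zero. The form thus tends to zero in $L^1_{\rm loc}$ on $\{t>0\}$, and pointwise by Lemma 2.5. Monotone convergence gives $\mathbb E_0R_t=R_0$. ∎

We fix an inner form and define the feedback
$$u^*(x,M)=B^\top\nabla_x\log\big(\omega(x)V_M\big). \tag{9}$$
For $M_0\in\mathcal M$, equation (8) becomes
$$\log\frac{R_t}{R_0}=\int_0^tu_s^{*\top}de_s-\frac12\int_0^t|u_s^*|^2ds,\qquad u_s^*=u^*(x_s,M_s). \tag{10}$$

### 3.2 An Exact Control Trade-off

**Theorem 3.3.** *In any steady loop, let $M$ be the two-sided solution from Lemma 2.3(b). Then*
$$\mathcal C=\Lambda_k+\frac12\,\mathbb E\int_0^1|u_t-u^*(x_t,M_t)|^2dt \tag{11}$$
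*and*
$$\mathcal C\ \ge\ \bar I\ \ge\ \liminf_{t\to\infty}\frac{I(x_0;e_0^t)}t\ \ge\ \Lambda_k. \tag{12}$$
*Identity (11) remains valid, with infinite values allowed, if $\mathcal C<\infty$ is weakened to $\int_0^1|u|^2dt<\infty$ almost surely.*

**Proof.** The process $(x,M)$ is stationary, and $\mathbb E\log J_t=t\Lambda_k$ by Lemma 2.3(a). Substituting $de=u\,dt+dw$ in (10) and completing the square gives
$$\log J_t+\log\frac{\rho(x_t,M_t)}{\rho(x_0,M_0)}=S_t+\frac{P_t-N_t}2, \tag{13}$$
where
$$S_t=\int_0^tu^{*\top}dw,\qquad P_t=\int_0^t|u|^2ds,\qquad N_t=\int_0^t|u-u^*|^2ds .$$

By the ergodic theorem, $t^{-1}\log J_t$ converges to a bounded variable with mean $\Lambda_k$. The quotients $P_t/t$ and $N_t/t$ converge in $[0,\infty]$ to variables with means $\mathbb EP_1$ and $\mathbb EN_1$. The second term on the left of (13), divided by $t$, tends to zero in probability by stationarity. Since $\langle S\rangle_t\le2P_t+2N_t$, the martingale strong law gives $S_t=o(t+P_t+N_t)$ almost surely.

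If $\mathbb EP_1$ and $\mathbb EN_1$ are both infinite, there is nothing to prove. Otherwise one of the two limits is almost surely finite, and (13) forces the other to be finite as well. Dividing (13) by $t$, passing to the limit and then taking expectations proves (11).

Only the last inequality in (12) needs proof. Given $m$, the law of $e_0^1$ is absolutely continuous with respect to $\mu_w$. By Hörmander's theorem, $x_1$ has a density $p$, and by stationarity so does $x_0$. Let $E=\{|x_0|\le K,\ p(x_0)\le K\}$, and let the subscript $E$ denote conditioning on this event. The differential entropy $h_E(x_0^u\mid x_0^s)$ is finite.

Apply Lemma 2.3(c) to the flat leaf through $x_0$. By part (a), its Jacobian is comparable to the stationary $J_t$. Hence
$$h_E(x_0^u\mid x_0^s,e_0^t)\le h_E(x_t^u\mid x_0^s,e_0^t)-\mathbb E_E\log J_t+C\le C_K-\mathbb E_E\log J_t,$$
where the last step is the Gaussian maximum-entropy bound. The chain rule and $|\log J_t|\le Ct$ now give
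$$I(x_0;e_0^t)\ge\mathbb P(E)\,I_E(x_0^u;e_0^t\mid x_0^s)\ge t\Lambda_k-Ct\,\mathbb P(E^c)-C_K .$$
Divide by $t$, let $t\to\infty$, and then let $K\to\infty$. ∎

Together, (1), (11) and (12) show that the unused capacity $\bar D$ is at most half the mean-square distance from $u$ to $u^*$.

### 3.3 The Capacity-Achieving Controller

We now close the loop with $u=u^*(x,M)$, where the controller integrates (4) from the measured state. Its internal state $M$ has $k(n-k)$ entries.

**Theorem 3.4.** *Under (A1)–(A4), the closed loop (2), (4), (9) has the following properties.*

*(i) From every $(x_0,M_0)\in\mathbb R^n\times\mathcal M$ it has a unique global strong solution, and $\sup_{t\ge0}\mathbb E|x_t|^2<\infty$.*

*(ii) Let $\Gamma$ be a leaf with slopes in $\mathcal M$. If $x_0\sim\omega|_\Gamma$ and $M_0=DG(x_0^u)$, then $e$ is exactly a Brownian motion. The conditional law of $x_t$ given $e_0^t$ is $\omega|_{\Gamma_t}$.*

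*(iii) From every initial state, the law of $(e_{t+s}-e_t)_{s\ge0}$ converges to $\mu_w$ in total variation as $t\to\infty$.*

*(iv) There is an invariant law with finite second moment. Every such law defines a lossless steady loop with*
$$\mathcal C=\bar I=\lim_{t\to\infty}\frac{I(x_0;e_0^t)}t=\Lambda_k .$$

**Proof.** (i) By Proposition 3.2, the densities $R_t/R_0$ with respect to $\mu_w$ define a law $\mathbb P_{x_0,M_0}$ for $e$. By (10) and Girsanov's theorem, $e-\int u^*ds$ is Brownian under this law. This gives a global weak solution. The coefficients are locally Lipschitz, so the solution is pathwise unique and strong.

Fix $r\ge|x_0|$. Choose smooth compactly supported $0\le\chi_i\le|x|^2$ that vanish for $|x|\le r+1$ and increase to $|x|^2$ for $|x|\ge r+2$. By (5)–(7), the positive form $T_t(\chi_i\omega)$ has mass at most $C(1+|y|^2)$ on the flat leaf $\{x^s=y\}$, uniformly in $i$ and $t$.

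On the ball $|x|<r+1$ this form vanishes at $t=0$. Its extension by zero to $t<0$ therefore solves the backward equation on that ball. Lemma 2.5 gives $|T_t(\chi_i\omega)(x_0)|\le C_r$ for all $i$ and all $t\ge0$. In closed loop,
$$\mathbb E\,\chi_i(x_t)=\frac{T_t(\chi_i\omega)(x_0)V_{M_0}}{\rho(x_0,M_0)} .$$
Letting $i\to\infty$ proves the moment bound.

(ii) The joint density of $a=x_0^u$ and $e_0^t$ with respect to $da\,d\mu_w$ is $R_0\cdot R_t/R_0=\rho(x_t,M_t)J_t$. By Lemma 2.3(c), in the variable $a'=x_t^u$ this density becomes
$$\omega(a',G_t(a'))\,V_{DG_t(a')} .$$
Its integral over $a'$ is $\int_{\Gamma_t}\omega=1$ for every path $e$. Both assertions follow.

(iii) Apply (3) to the positive rows $(\varphi_t^*\omega)(x)$ and $\omega(x)$. This gives $\mathbb P_{x,M}\le C\,\mathbb P_{x,0}$ on every finite horizon, with the same $C$, and hence on the infinite horizon.

Let $\mathcal N$ be a $\mu_w$-null set of infinite paths. Applying (ii) to all flat leaves shows that $\mathbb P_{x,0}(\mathcal N)=0$ for Lebesgue-almost every $x$. For those $x$, we have $\mathbb P_{x,M}(\mathcal N)=0$ for every $M\in\mathcal M$.

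From any initial state, $x_1$ has a density, by absolute continuity on $[0,1]$ and Hörmander's theorem. By the Markov property, the increments of $e$ after time $1$ therefore have a density with respect to $\mu_w$. The densities of the later increments are its conditional expectations. They converge to $1$ in $L^1(\mu_w)$ by the reverse martingale theorem and the zero–one law.

(iv) A nonexplosive equation with locally Lipschitz coefficients is Feller. Thus (i) and Krylov–Bogoliubov averaging give an invariant law with finite second moment.

For any such law, take the two-sided stationary process and let $m$ be its past. By (iii) and stationarity, $e$ is Brownian. By Lemma 2.3(b), the controller state is the process $M$ of Theorem 3.3. The last sentence of that theorem gives $\mathcal C=\Lambda_k<\infty$, and (12) gives the remaining equalities. ∎

Part (ii) solves the Stratonovich–Kushner equation of this loop: the optimal filter is one fixed form restricted to a moving leaf. Since $e$ is Brownian, $\hat u\equiv0$, so the causal minimum mean-square error of the control equals its entire power.

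**Corollary 3.5.** *Suppose in addition that the plant is hyperbolic. Then $\Lambda_k=\Lambda^+$, and in a steady loop the law of $e$ determines the law of $(x,e)$. Among lossless steady loops, exactly those with $u=u^*(x,M)$ have the least power.*

**Proof.** Along the linearized flow, $\dot q(v)\ge2\epsilon|v|^2\ge2\epsilon|q(v)|$. Hence $|\Phi_tv|\ge\exp(\epsilon t)|v|$ when $v^s=0$, and $|\Phi_tv|\le\exp(-\epsilon t)|v|$ when $(\Phi_tv)^u=0$. Exactly $k$ exponents are therefore positive.

Couple two loops with the same error law by making them conditionally independent given a common $e$. The difference $\Delta$ of their states is stationary, is square integrable, and satisfies $\dot q(\Delta)\ge2\epsilon|\Delta|^2$. Integrating and taking expectations gives $\Delta=0$. All lossless loops thus have the same $\Lambda_k$, and (11) proves the last claim. ∎

In particular, take the stationary response of a hyperbolic plant to Brownian input. It anticipates that input. Together with its unstable plane $M$, it is nevertheless a Markov diffusion, given by (2), (4) and (9).

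### 3.4 Minimal Controller Order

For an LTI plant, (9) can be chosen independent of $M$ (Appendix A). The following condition rules out any such reduction.

(A5) At some point $\bar x$, the pairs $(X(\bar x),DX(\bar x))$ with $X\in\mathfrak g$ fill $\mathbb R^n\times\mathbb R^{n\times n}$.

Consider a controller of order $d$,
$$\dot\zeta=a(x,\zeta),\qquad u=U(x,\zeta), \tag{14}$$
where $\zeta$ ranges over an open subset of $\mathbb R^d$ and $a,U$ are smooth. In a steady loop of this controller, $\zeta$ is jointly stationary with the other signals, and $\zeta_0$ is part of the message.

**Theorem 3.6.** *Assume (A1)–(A5). If (14) has a steady loop with $\mathcal C=\Lambda_k$, then $d\ge k(n-k)$.*

**Proof.** We use a rank argument in the spirit of Hermann and Krener (1977). Let $\Sigma$ be the support of the law of $(x_0,\zeta_0,M_0)$. By (11), $U=u^*$ on $\Sigma$. Let $F$ be the vector field in $(x,\zeta,M)$ whose components are $f$, $a$ and the right side of (4). Regard each $b_j$ as a field acting on $x$ alone.

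*Step 1: invariance.* Let a smooth function $g$ vanish on $\Sigma$. Then $g(x_t,\zeta_t,M_t)\equiv0$. Its quadratic variation shows that each $b_jg$ vanishes on $\Sigma$. Repeating the argument, so does each $b_j^2g$. Itô's formula then shows that $Fg$ vanishes on $\Sigma$.

Call a smooth function *visible* if it agrees on $\Sigma$ with a smooth function of $(x,\zeta)$. Visible functions form an algebra, which by the preceding paragraph is preserved by $F$ and the $b_j$.

*Step 2: visible forms.* For a smooth form $\alpha$, put $H_\alpha=\alpha(x)V_M/\rho(x,M)$. The quotient rule gives
$$b_jH_\alpha=H_{\mathsf L_{b_j}\alpha}-H_\alpha H_{\mathsf L_{b_j}\omega},\qquad FH_\alpha=H_{\mathsf L_f\alpha}-H_\alpha H_{\mathsf L_f\omega}. \tag{15}$$
Let $\mathcal S$ be the vector space of forms $\alpha$ for which $H_\alpha$ is visible. It contains $\omega$. It also contains $\mathsf L_{b_j}\omega$, because $H_{\mathsf L_{b_j}\omega}=u_j^*$.

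By the first identity in (15), each $\mathsf L_{b_j}$ preserves $\mathcal S$. Hence $\mathcal S$ contains $\mathsf L_f\omega=-\frac12\sum_j\mathsf L_{b_j}^2\omega$. By the second identity, $\mathsf L_f$ preserves $\mathcal S$. Taking commutators, so does $\mathsf L_X$ for every $X\in\mathfrak g$.

*Step 3: the slope is observable.* The pair $(x,M)$ is the closed loop of Theorem 3.4. Its error law is equivalent to $\mu_w$ on finite horizons, so (A4) implies that $x_0$ has full support. Condition (A5) is open in $\bar x$. We may therefore choose $(\bar x,\bar\zeta,\bar M)\in\Sigma$ at which it holds.

If $X(\bar x)=0$, then $(\mathsf L_X\alpha)(\bar x)=\alpha(\bar x)DX(\bar x)^{[k]}$. Thus $\{\alpha(\bar x):\alpha\in\mathcal S\}$ is a nonzero subspace invariant under every $A^{[k]}$. The $k$th exterior power is an irreducible representation of $\mathfrak{gl}_n$, so this subspace contains every row.

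The map $M\mapsto V_M/\rho(\bar x,M)$ is an immersion, since the entries of $M$ are, up to sign, ratios of its entries. It follows that the differentials $D_MH_\alpha(\bar x,\bar M)$, $\alpha\in\mathcal S$, have no common nonzero null vector.

*Step 4: counting dimensions.* Let $\mathcal T$ be the space of values at $(\bar x,\bar\zeta,\bar M)$ of the Lie algebra generated by $F$ and the $b_j$. By Step 1, its vectors annihilate every smooth function that vanishes on $\Sigma$. This includes the difference between $H_\alpha$, for $\alpha\in\mathcal S$, and the function of $(x,\zeta)$ that represents it. By Step 3, a vector of $\mathcal T$ with zero $(x,\zeta)$-component is zero. Hence $\dim\mathcal T\le n+d$.

Lifting vector fields to tangent planes commutes with brackets. The $(x,M)$-components of the vectors of $\mathcal T$ are therefore $X(\bar x)$ together with the right side of (4) for $A=DX(\bar x)$, where $X\in\mathfrak g$. By (A5), these components are arbitrary. Hence $\dim\mathcal T\ge n+k(n-k)$. ∎

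**Remark 3.7.** Condition (A5) is generic even with one input $b\ne0$. The fields $(b\cdot\nabla)^{2i}f$ lie in $\mathfrak g$. Their values and Jacobians at $\bar x$ can be prescribed independently through the Taylor coefficients of $f$ of orders $2i$ and $2i+1$. Thus (A5) holds unless a finite jet of $f$ lies in a proper algebraic subset.

Small compactly supported perturbations of a controllable hyperbolic LTI plant retain (A1)–(A4), because bounded perturbations preserve its controllability (Lukes, 1972). An arbitrarily small nonlinearity can therefore raise the required order from $0$ to $k(n-k)$.

## 4 Attaining Capacity without Dominance

We now drop (A3) and (A4). The feedback obtained here is a causal functional of the entire past of $(x,e)$, and the loop is a weak solution of (2).

We use the following theorem of Föllmer (1985); see also Léonard (2012). Suppose that, for every $t$, the conditional law of $e_0^t$ given $m$ has finite expected divergence from $\mu_w$. Then $e=\int u\,ds+w$, where $u$ is progressive and $w$ is Brownian for $\sigma(m,e_0^t)$. Moreover, $\frac12\mathbb E\int_0^t|u|^2ds$ equals that divergence.

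**Theorem 4.1.** *Assume (A1) and (A2). Every law of a continuous process $e$ with stationary increments and $\bar D<\infty$ is the error law of a steady loop with $\bar I\le\Lambda^+$. In particular, a lossless steady loop exists.*

**Proof.** *A stationary response.* Since $D_1<\infty$, the entropy inequality and the Gaussian tails of $\mu_w$ give $\mathbb E\sup_{t\le1}|e_t|^2<\infty$. Stationarity of the increments then gives $\sup_t\mathbb E|z_t|^2<\infty$.

Fix $e$ and $T\ge1$, set $x_0^s=0$, and consider the map $x_0^u\mapsto x_T^u$. Deform $f(x)$ linearly into $Qx$. The constants in Lemma 2.4 are uniform along the deformation, so the zeros of this map stay bounded. At the end the map is affine and invertible. By Brouwer degree, the original map has a zero. Select the lexicographically smallest one, which is measurable in $e$.

Extend the resulting solution to all times. By Lemma 2.4, $\mathbb E|x_\tau|^2\le C$ for $0\le\tau\le T$. Average the law of $(x_\tau,e_{\tau+\cdot}-e_\tau)$ over $\tau\in[0,T]$. These averages are tight and the plant flow is continuous. Any limit as $T\to\infty$ is therefore a stationary pair $(x,e)$ with the prescribed error law and $\mathbb E|x_0|^2<\infty$.

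*A causal realization.* Let $\mathcal E_t$ be generated by the increments of $e$ before time $t$. Take $m=(x_0,e_{-\infty}^0)$, and put $K_t=I(x_0;e_0^t\mid\mathcal E_0)$. By the chain rule, the expected conditional divergence in Föllmer's theorem is
$$\lim_{s\to\infty}(D_{s+t}-D_s)+K_t=t\bar D+K_t. \tag{16}$$

We bound $K_t$ by the counting argument of Ruelle (1978). Let $\xi_t$ be the dyadic cube of side $\delta$ containing $x_t$. Its Shannon entropy $H(\xi_t)$ is finite because $\mathbb E|x_t|^2<\infty$. By stationarity,
$$I(\xi_0;e_0^t\mid\mathcal E_0)=H(\xi_t\mid\mathcal E_t)-H(\xi_0\mid\mathcal E_t)\le H(\xi_t\mid\xi_0,\mathcal E_t).$$
For fixed $t$, the second derivative of $\varphi_t$ is bounded uniformly in $e$. For small $\delta$, the image of the cube $\xi_0$ therefore meets at most $C\prod_i\max(1,\sigma_i)$ cubes, where the $\sigma_i$ are the singular values of $\Phi_t$. Letting $\delta\to0$ gives
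$$K_t\le\log C+\mathbb E\sum_i\log\max(1,\sigma_i)=t\Lambda^++o(t).$$

Föllmer's theorem now applies from every starting time, always in the filtration of the past of $(x,e)$. By uniqueness of the semimartingale decomposition, the resulting drifts agree on overlaps and commute with time shifts. They define a steady loop. By (16), its capacity is $\bar D+K_t/t$ for every $t$, so $\bar I\le\Lambda^+$. ∎

**Corollary 4.2.** *Let the plant be hyperbolic and satisfy (A1) and (A4). For every error law as in Theorem 4.1, the least capacity of a steady loop with that error law is exactly $\Lambda^++\bar D$.*

**Proof.** By Corollary 3.5, the error law determines $\Lambda_k=\Lambda^+$. The lower bound follows from (1) and (12), and Theorem 4.1 attains it. ∎

## 5 Conclusions

Under (A1)–(A4), a nonlinear plant has a finite-order stabilizing feedback that converts the whole channel capacity into information. Its rate is the sum of the $k$ leading open-loop Lyapunov exponents. Identity (11) measures every other stationary loop against it, and under (A5) its order $k(n-k)$ cannot be reduced.

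Unlike its LTI counterpart, this controller need not have the least power among all stabilizers, because another loop can have a smaller $\Lambda_k$ (Appendix A). We have not treated output feedback or state-dependent input matrices. We also do not know when finite order is possible without dominance.

## Appendix A: Three Examples

*LTI plants.* Take modal coordinates with $A=\operatorname{diag}(A_u,A_s)$, $A_u+A_u^\top\succ0$ and $A_s+A_s^\top\prec0$. Let $\Pi$ solve $A_u\Pi+\Pi A_u^\top=B_uB_u^\top$. The $\mathcal N(0,\Pi)$ density of $x^u$, multiplied by $(1,0,\dots,0)$, is an inner form. Formula (9) gives the pole-mirroring feedback $u^*=-B_u^\top\Pi^{-1}x^u$, with $\mathcal C=\operatorname{tr}A_u$.

*Scalar plants.* Let $n=k=1$ and $B=1$. Then $\mathcal L\omega=(f\omega+\omega'/2)'$, so
$$\omega\propto\exp\Big(-2\int f\Big),\qquad u^*=-2f .$$
The feedback reverses the vector field, and $\mathcal C=\bar I=\int f'\omega$.

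To compare other controllers, let $p=(1+\eta\chi)\omega$, where $\chi$ is smooth and compactly supported and $\int\chi\omega=0$. The feedback $p'/(2p)-f$ has stationary density $p$. By (11), its capacity is $\int f'\omega+\eta\int f'\chi\omega+O(\eta^2)$. Unless $f'$ is constant, some lossy controller thus uses less power than the lossless one.

*A damped particle.* Consider
$$dy=v\,dt,\qquad dv=(g(y)-\nu v)\,dt+de,\qquad\nu>0 .$$
Assume that $g$ has bounded derivatives, $\liminf_{|y|\to\infty}g(y)/y>0$ and $\inf g'>-\nu^2/4$. For example, $\nu=3$ and $g(y)=y-2\tanh y$ give two saddles and a sink.

In the coordinates $x^u=v+\nu y$ and $x^s=v$, we have $x^\top Qf=\nu(yg(y)+v^2)$, which gives (A2). With $\kappa=\nu/2$, the quadratic form in (A3) is
$$2\nu\big[(g'+\nu^2/4)\,\delta y^2+(\delta v+\nu\,\delta y/2)^2\big],$$
which is uniformly positive. Condition (A4) holds by Remark 2.2. Hence one controller state suffices to attain capacity.

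The algebra $\mathfrak g$ contains $\partial_y$, $\partial_v$, $Y=g'\partial_v$ and $X=g'\partial_y-vg''\partial_v$. The $\partial_y$-component of $[X,f]$ is $-2vg''$. Where $g''\ne0$, the Jacobians of $Y$, $X$ and $[X,f]$ span the traceless matrices, while $\operatorname{tr}Df=-\nu\ne0$. Thus (A5) holds unless $g$ is affine. A smooth static feedback attains $\mathcal C=\Lambda_1$ for this plant if and only if the force is affine.

## Appendix B: Proofs of Lemmas 2.3–2.5

**Proof of Lemma 2.3.** (a) Let $\dot v=Df(x_t)v$ and $\sigma=q(v)/|v|^2$. By (A3),
$$\dot\sigma\ge2\epsilon-2(L+\sup|\kappa|)\,|\sigma| .$$
Choose $\delta\in(0,1)$ so that $\dot\sigma\ge\epsilon$ whenever $|\sigma|\le\delta$. The cones $\{\sigma\ge0\}$ and $\{\sigma\ge\delta\}$ are invariant, and the first enters the second within time $\delta/\epsilon$. The second cone is $\{|v^s|\le\theta|v^u|\}$ with $\theta^2=(1-\delta)/(1+\delta)$. This proves invariance of both balls.

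We have $J_t=\alpha V_{M_0}$, where $\alpha$ is the first row of $\Phi_t^{(k)}$. This row is positive. By (3), the values of $J_t$ for different $M_0\in\mathcal M$ are comparable, uniformly in $t$. The vectors $V_{M_0}$ span and $V_{M_t}$ is bounded, so $J_t$ is comparable to $\|\Phi_t^{(k)}\|$.

(b) As a function of $M_s\in\mathcal B_1$, an entry of $M_t$ is a ratio $\phi=\alpha'V_{M_s}/\alpha V_{M_s}$ with a positive denominator. Let $\phi_-$ be its minimum on $\mathcal B_1$. The rows $\alpha$ and $\alpha'-\phi_-\alpha$ are positive, so (3) gives
$$\max_{\mathcal M}(\phi-\phi_-)\le C\min_{\mathcal M}(\phi-\phi_-).$$
The oscillation of $\phi$ on $\mathcal M$ is therefore at most $1-1/C$ times its oscillation on $\mathcal B_1$.

Moving $s$ back by $\delta/\epsilon$ thus shrinks the range of each entry of $M_t$ by this factor. The possible values of $M_t$ form nested compact sets, which shrink to a point of $\mathcal M$ as $s\to-\infty$. This point is the limit of the solutions with $M_s=0$, so it is measurable in the past of $x$.

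(c) Tangent vectors to $\Gamma$ remain in $\{q\ge0\}$ and shrink by at most the factor $\exp(-Lt)$. The derivative of $x_0^u\mapsto x_t^u$ therefore has an inverse of norm at most $\sqrt2\exp(Lt)$. By Hadamard's global inverse theorem, the map is a diffeomorphism. Its determinant is $J_t$, and the slope of the image graph is $M_t\in\mathcal B_1$. ∎

**Proof of Lemma 2.4.** Put $y=x-z$ and $r=1+|z|^2$. Then $y_0=x_0$ and $\dot y=f(y+z)+z$. By (A1), (A2) and Young's inequality,
$$\frac d{dt}q(y)\ge\epsilon|y|^2-Cr,\qquad\Big|\frac d{dt}|y|^2\Big|\le C(|y|^2+r).$$
Let $\psi_t=\exp(-\epsilon|t-\tau|/2)$ and $S=\max_{[0,T]}\psi|y|^2$. Since $|q(y)|\le|y|^2$, the first inequality gives
$$\frac d{dt}\big(\psi\,q(y)\big)\ge\psi\Big(\frac\epsilon2|y|^2-Cr\Big).$$
At the endpoints, $\psi_Tq(y_T)\le|y_T^u|^2$ and $-\psi_0q(y_0)\le2\beta\sqrt S+\beta^2$. Integration yields
$$\frac\epsilon2\int_0^T\psi|y|^2dt\le|y_T^u|^2+2\beta\sqrt S+\beta^2+C\int_0^T\psi r\,dt .$$
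The maximum $S$ is at most the mean of $\psi|y|^2$ plus its total variation. Since $T\ge1$, the second inequality gives $S\le C\int_0^T\psi(|y|^2+r)\,dt$. Combine these two bounds, absorb $\beta\sqrt S$, and use $|y_\tau|^2\le S$. ∎

**Proof of Lemma 2.5.** Let $\mathcal A=f\cdot\nabla+\frac12\sum_j(b_j\cdot\nabla)^2$. Hörmander (1967) proved that, under the rank condition, there is locally a number $\delta>0$ such that $(\partial_t-\mathcal A)v\in H^s_{\rm loc}$ implies $v\in H^{s+\delta}_{\rm loc}$, for every distribution $v$ and every $s$.

The backward equation reads $(\partial_t-\mathcal A)\alpha=\alpha\,Df^{[k]}$, and its coupling is of order zero with smooth coefficients. Applying the regularity gain repeatedly to all components shows that $\alpha$ is smooth. The integrable solutions form a closed subspace of $L^1(O)$. By the closed graph theorem, its inclusion into $C^\infty(O)$ is continuous, which is the stated estimate. The coefficients do not depend on time, so neither does the constant. ∎
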